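# Beyond the Convex Envelope: A Polynomial-Time Bicriteria Approximation for Undirected Network Flows with Nondecreasing Piecewise Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimum cost flow problem on an undirected network with $m$ edges, arbitrary integer supplies of total $D$, and a different nondecreasing, lower semi-continuous, piecewise linear cost on each edge. The textbook models relax each cost to its convex envelope and can underestimate the optimum by a factor $\Omega(m)$. We introduce a multiscale linear program of polynomial size. For every $0<\varepsilon\le1$, it leads to a randomized algorithm, with polynomial expected running time, that ships a fraction $1/(1+\varepsilon)$ of every supply and demand at a cost at most
$$\varepsilon^{-2}\log(2D/\varepsilon)\,\exp\big(O(\sqrt{\log m\log\log m})\big)$$
times the optimal cost of shipping everything. The exponent $1/2$ of $\log m$ is best possible unless NP has randomized quasi-polynomial algorithms.

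**Key words:** piecewise linear, network flow, linear relaxation, approximation algorithm

## 1 Introduction

Fixed charges, volume discounts and modular capacities lead to network flow problems with non-convex piecewise linear costs [4][19]. Croxton, Gendron and Magnanti [9] proved that the three textbook mixed-integer models of such costs give the same linear programming (LP) bound, that of the convex envelopes.

This bound can be very weak. Join two nodes by $k$ routes, each consisting of an edge with capacity $k$ and fixed charge 1, followed by a free edge with capacity 1. For a demand of $k$, the bound is 1, yet shipping even half the demand costs at least $k/2$. Knapsack cover inequalities do not remove such gaps [6]. The purpose of this paper is to determine how much better an efficient method can do.

Let $G=(V,E)$ be an undirected graph with $n$ nodes, $m\ge16$ edges, and no loops or isolated nodes. Each edge has a reference orientation. A *flow* is a vector $x\in\mathbb R^E$, its *load* $|x|$ is its entrywise absolute value, and $\partial x$ is its vector of net outflows. Each edge has a nondecreasing, lower semi-continuous, piecewise linear cost $g_e$, given by rational data, with $g_e(0)=0$ and $g_e=+\infty$ beyond its last breakpoint. For an integer vector $b$ with total supply $D=\|b\|_1/2\ge1$, the problem is
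$$\mathrm{OPT}=\min\Big\{\sum_e g_e(|x_e|):\ \partial x=b\Big\},\tag{1}$$
which we assume is feasible.

**Theorem 1** *For any rational $0<\varepsilon\le1$, a randomized algorithm with polynomial expected running time finds a flow $x$ with $\partial x=b$ and*
$$\sum_e g_e\Big(\frac{|x_e|}{1+\varepsilon}\Big)\le\varepsilon^{-2}\log(2D/\varepsilon)\,e^{O(\sqrt{\log m\log\log m})}\,\mathrm{OPT}.\tag{2}$$

Without the slack $\varepsilon$, the problem is label-cover hard even for one origin and one destination [7], and the known guarantee for that case is of order $m$ [5]. For origin-destination demands, polylogarithmic guarantees are known when costs are concave [8][12], and for uniform capacities or cost shapes [1][17]. For heterogeneous costs with both economies and diseconomies of scale, the ratio of [10] grows polynomially with the cost parameters. We know of no published polynomial-time algorithm with a subpolynomial ratio for (1), even with one origin, one destination and constant slack.

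Our approach is to convexify the cost of a whole circulation rather than the cost of each edge. We write the flow in base $B$ and handle each digit in its own network with linear costs. The main step shows that all possible carries from one digit to the next fit in a single network on the same nodes. The model therefore stays polynomial in size however many digits there are.

Section 2 presents the model, and Section 3 compares it with the true cost. Section 4 constructs the network of carries. Section 5 proves Theorem 1, extends it to multicommodity flows with polylogarithmic slack, and gives the lower bound.

## 2 A Multiscale Model for Piecewise Linear Costs

### 2.1 Tools

Vector inequalities are entrywise. We use three known facts.

**(T1) Cut trees** [20][14]. For any edge capacities $\omega\ge0$ there is a tree with leaf set $V$ and the following property. Give each tree edge the $\omega$-capacity of the cut of $V$ that it defines. Then any family of point-to-point demands that fits in the tree can be routed fractionally in the graph with total load at most $\sigma\omega$, where $\sigma=(\log 2n)^{O(1)}$. When $\omega$ consists of polynomially bounded integers, the tree can be found in polynomial time. We call it the *tree of $\omega$*.

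**(T2) Clusters** [18]. In any $n$-node graph and for any $0<\delta<1$, one can efficiently sample disjoint, pairwise non-adjacent clusters that cover each node with probability at least $1-\delta$. Two nodes of a cluster are at distance $O(\delta^{-1}\log(n/\delta))$ in the graph.

**(T3) Chernoff's bound.** Suppose independent random vectors of dimension at most $2M$ lie between $0$ and $u$, and their sum has mean at most $2u$. Then with positive probability the sum is at most $Ku$, where $K=4+\ln 2M$.

### 2.2 Fixed Charge Model

Fix a budget $C>0$. For $j=0,\dots,\lceil\log_2m\rceil$, let $\tau_j=2^jC/m$, and let $a_j$ be the largest load with $g_e(a_j)\le\tau_j$. Set $a_{-1}=0$. Replace $e$ by parallel edges, the $j$-th having capacity $a_j-a_{j-1}$ and fixed charge $\tau_j$, and omit those of capacity zero. This is an incremental model without its ordering constraints. It has two properties.

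**(F1)** If $\mathrm{OPT}\le C$, an optimal flow fits in parallel edges of total charge at most $6C$. Indeed, fill the copies of $e$ in order, up to the first $j$ with $g_e(|x_e|)\le\tau_j$. Their charge is less than $2\tau_j\le2C/m+4g_e(|x_e|)$.

**(F2)** Suppose each copy of $e$ carries at most $\beta$ times its capacity, and the total load is $X>0$. Then $g_e(X/\beta)$ is at most the largest charge of a copy in use.

In a fixed charge instance we write $u_e$ for capacities, $c_e$ for charges, and $c[x]=\sum_{e:x_e\ne0}c_e$.

### 2.3 Coarse Networks

A *network* is a multigraph on $V$ with capacities $u>0$ and lengths $\ell\ge1$. The length of a flow $r$ is $\ell\cdot|r|$. Fix an integer $B\ge2$. A *bundle* is a flow of value $B$ from one node to another.

**Proposition 2** *Let $N$ be a network with at most $M$ nodes and edges, and with $\ell\cdot u\le M$. In polynomial time we can construct a network $N'$ on $V$, with capacities $u'$ and lengths $\ell'$, and for each edge $e=pq$ of $N'$ a bundle $f^e$ from $p$ to $q$ in $N$, such that for some $\rho=(\log M)^{O(1)}$:*

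*(a) $|f^e|\le\rho u$, $\ \sum_eu'_e|f^e|\le\rho u$, and $\ell'_e=\lceil\ell\cdot|f^e|\rceil$.*

*(b) For every flow $r$ in $N$ with $|r|\le u$ and $\partial r\in B\mathbb Z^V$, there is a flow $r'$ in $N'$ with $B\,\partial r'=\partial r$, $\ |r'|\le u'$, and $\ell'\cdot|r'|\le\rho\,\ell\cdot|r|$.*

*The network $N'$ has $O(n^2\log M)$ edges, whose capacities and lengths have $O(\log M)$ bits.*

We prove this in Section 4. We may assume $\rho\ge\log_2M$.

### 2.4 Multiscale Model

Consider a fixed charge instance with at most $M\ge16$ nodes and edges, and with all capacities and charges in $[1,M]$. Set
$$L=\big\lceil\sqrt{\log M/\log\log M}\,\big\rceil,\qquad B=\lceil M^{1/L}\rceil.$$
We define networks $N_0,\dots,N_L$, with capacities $u_i$ and lengths $\ell_i$. For every edge with $u_e\ge B^i$, the network $N_i$ has a *direct* copy of $e$, with capacity $u_e/B^i$ and length $c_e$. For $i\ge1$ it also has the *coarse* edges obtained by applying Proposition 2 to $N_{i-1}$.

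By induction, $\ell_i\cdot u_i\le(1+2\rho)^iM^3$. We can therefore use Proposition 2 throughout with a fixed power of $M$ in place of $M$, and with a single $\rho=(\log M)^{O(1)}$. The construction takes polynomial time.

Let $T_i$ be the linear map from flows in $N_i$ to flows in $N_{i-1}$ that sends a coarse edge $e$ to $f^e$, and a direct edge to $B$ times its copy. Then $\partial T_ir=B\,\partial r$, and
$$\sum_eu_i(e)\,|T_ie|\le(1+\rho)u_{i-1}.\tag{3}$$
Moreover, $T_i$ does not increase the length of a flow on coarse edges. Let $S_i=T_1\cdots T_i$, with $S_0$ the identity. For a circulation $x$, that is, a flow with $\partial x=0$, define
$$\Phi(x)=\min\Big\{\sum_{i=0}^L\ell_i\cdot|y_i|:\ \sum_{i=0}^LS_iy_i=x,\quad\partial y_i=0,\quad|y_i|\le(1+\rho)u_i\Big\}.\tag{4}$$
Minimizing $\Phi$ subject to linear constraints on $x$ is an LP of polynomial size.

## 3 Comparing the Model with the True Cost

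After scaling, $\Phi$ is a valid lower bound, and it is nearly attained close to every point.

**Theorem 3** *Under the assumptions of Section 2.4, there is a computable $\gamma=e^{O(\sqrt{\log M\log\log M})}$ such that:*

*(a) Every circulation with $|x|\le u$ satisfies $\Phi(x)\le\gamma\,c[x]$.*

*(b) Given $x$ with $\Phi(x)<\infty$ and $0<\eta\le1$, we can find, in polynomial expected time, a circulation $\tilde x$ with $|\tilde x-x|\le\eta u$ and $c[\tilde x]\le\gamma\eta^{-2}\Phi(x)$.*

We prove both parts with $\gamma=B\rho^{O(L)}$, which has the stated order.

**Proof of Theorem 3(a)**

Write $|x_e|=\sum_{i=0}^LB^ia_{ei}$, where $0\le a_{ei}<B$ and $a_{ei}$ is an integer for $i\ge1$. Let $d_i$ put $a_{ei}$, with the sign of $x_e$, on the direct copy of $e$ in $N_i$. This copy exists whenever the digit is nonzero. Then $|d_i|\le u_i$, $\ell_i\cdot|d_i|\le Bc[x]$, and $\sum_iS_id_i=x$.

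Starting from $r_0=d_0$, we construct flows $r_i$ in $N_i$ with
$$|r_i|\le u_i,\qquad B^i\partial r_i+\sum_{j>i}B^j\partial d_j=0.$$
For $i<L$, the equation shows that $\partial r_i\in B\mathbb Z^V$. Proposition 2(b) then supplies a carry $r_i'$ on the coarse edges of $N_{i+1}$. Setting $r_{i+1}=r_i'+d_{i+1}$ preserves both conditions.

Let $y_i=r_i-T_{i+1}r_i'$ for $i<L$, and $y_L=r_L$. These are circulations, and $|y_i|\le(1+\rho)u_i$ by Proposition 2(a). The sum $\sum_iS_iy_i$ telescopes to $\sum_iS_id_i=x$. Finally, $\ell_i\cdot|r_i|\le(1+\rho)^iBc[x]$ by induction, and $\ell_i\cdot|y_i|\le(1+\rho)\,\ell_i\cdot|r_i|$. ■

For part (b) we will sample cycles. Coarse edges can have very small capacities, so the bundles along a single cycle may overlap heavily. We first split such cycles.

**Lemma 4** *Let $Z$ be a simple directed cycle in $N_i$, $i\ge1$. In polynomial time we can partition its direct edges into possibly empty sets $Z_P$, viewed as unit flows, and find flows $q_P$ in $N_{i-1}$, such that each $T_iZ_P+q_P$ is a circulation and*
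$$|q_P|\le\rho_1u_{i-1},\qquad\sum_P|q_P|\le\rho_1\sum_{e\in Z\ \mathrm{coarse}}|f^e|,$$
*where $1\le\rho_1=(\log M)^{O(1)}$.*

**Proof:** We maintain *pieces*, which are cyclic sequences of steps. A step is a direct edge of $Z$, a coarse edge of $Z$ (an *open* step), or an auxiliary bundle in $N_{i-1}$. Initially $Z$ is the only piece. In each round we treat every piece that has an open step as follows.

Let $F$ be the edge set of $N_{i-1}$. Let $\omega$ be $\min\{\sum_{e\ \rm open}|f^e|,\ \rho u_{i-1},\ B\}$, rounded down to multiples of $B/(2|F|)$. Every cut separating the ends of an open step has $\omega$-capacity at least $B/2$. In the tree of $\omega$, delete the edges of capacity less than $B/2$. Each open step then has both ends in one component.

Within each component, pair the open steps, leaving at most one over, so that the tree paths between the tails of paired steps are edge-disjoint. Pairing greedily from the leaves achieves this. Request a bundle between each two paired tails, and between the ends of each leftover step. The requests load a tree edge by at most $2B$, so (T1) provides bundles of total load at most $4\sigma\omega$.

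Replace each leftover step by its new bundle. Next, identify the two tail positions of each pair, and decompose the resulting Eulerian digraph into simple cycles. Whenever such a cycle arrives at one tail and leaves from its partner, insert the bundle joining them in the required direction. These cycles are the new pieces.

A new piece leaves an identified position at most once, so it contains at most half of the open steps of its parent. It uses each new bundle at most once, and all new pieces together use it at most twice. Each older step that was not replaced goes to exactly one piece.

After at most $1+\log_2n$ rounds, no open step remains. Let $q_P$ be the sum of the auxiliary bundles in piece $P$. Each round contributes at most $4\sigma\rho u_{i-1}$ to $|q_P|$, and at most $8\sigma\sum_{e\in Z\ \rm coarse}|f^e|$ to $\sum_P|q_P|$. ■

**Proof of Theorem 3(b)**

Let $y_0,\dots,y_L$ be optimal in (4). We work downward from $w_L=y_L$, maintaining a circulation $w_i$ in $N_i$ and a set of *bought* edges of the instance. Let $\lambda_i$ be the length of $w_i$ when direct copies of edges already bought have length zero. Set
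$$\eta'=\frac{\eta}{(L+1)(1+\rho)^L}.$$
We maintain $|w_i|\le A_iu_i$, where $A_L=1+\rho$ and $A_{i-1}=(1+\rho)(1+A_i)+1$. Thus $A_i=\rho^{O(L)}$.

For $i\ge1$, decompose $w_i$ into simple cycles that follow its directions, and split each cycle by Lemma 4. Give each piece the weight $z_P$ of its cycle, and put $v_P=T_iZ_P+q_P$. By Lemma 4 and (3),
$$|v_P|\le(1+\rho_1)u_{i-1},\qquad\sum_Pz_P|v_P|\le\rho_1(1+\rho)A_iu_{i-1}.\tag{5}$$
Independently round each $z_P$ to an adjacent multiple $\hat z_P$ of $1/\Gamma$, preserving its mean. Buy the edges of $Z_P$ whenever $\hat z_P>0$. Define the circulations
$$\xi_i=\sum_P(\hat z_P-z_P)v_P,\qquad w_{i-1}=y_{i-1}+T_iw_i+\xi_i.$$

We have $|\hat z_P-z_P|\le1/\Gamma$ and $\operatorname{Var}\hat z_P\le z_P/\Gamma$. By (5), Bernstein's inequality and a union bound, some $\Gamma=\rho^{O(L)}\eta^{-2}$ ensures $|\xi_i|\le\eta'u_{i-1}$ with probability at least $3/4$. In that event, $|w_{i-1}|\le A_{i-1}u_{i-1}$.

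Since $\Pr(\hat z_P>0)\le\Gamma z_P$, the expected charge of the newly bought edges is at most $\Gamma\lambda_i$. To bound $\lambda_{i-1}$, write
$$T_iw_i+\xi_i=\sum_P\hat z_PT_iZ_P+T_iw_i^{\rm coarse}+\sum_P(\hat z_P-z_P)q_P.$$
The first term lies on bought edges. The second has length at most $\lambda_i$, and the third has expected length at most $2\rho_1\lambda_i$. By Markov's inequality, the following therefore hold together with probability at least $1/4$:

- $|\xi_i|\le\eta'u_{i-1}$;
- the newly bought edges cost at most $4\Gamma\lambda_i$;
- $\lambda_{i-1}\le\ell_{i-1}\cdot|y_{i-1}|+(1+8\rho_1)\lambda_i$.

We repeat the sampling until they do.

At level 0 every edge is direct and has capacity at least 1. We round the cycle weights of $w_0$ in the same way, without splitting the cycles. This gives $\tilde x=w_0+\xi_0$, supported on bought edges, with $|\xi_0|\le\eta'u$ and a further charge of at most $4\Gamma\lambda_0$.

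Now $\tilde x-x=\xi_0+\sum_{i\ge1}S_{i-1}\xi_i$, so (3) gives $|\tilde x-x|\le\eta u$. The total charge is at most $4\Gamma\sum_i\lambda_i\le\rho^{O(L)}\eta^{-2}\Phi(x)$. ■

## 4 Constructing the Coarse Network

Our duality argument follows Räcke's use of random trees [21], with partial trees as in hop-constrained oblivious routing [11]. The result is related to the flow emulators of [13]. The additional requirement here is that every edge of $N'$ must stand for a full bundle that nearly fits in $N$ by itself. Lemma 5 makes this possible.

Fix $N$ as in Proposition 2. An *$(h,k)$-bundle* has length at most $h$ and load at most $ku$. Fix $h$, and let $\mathcal P$ be the set of ordered pairs joined by an $(h,1)$-bundle. A *packing* is a vector $z\in\mathbb R_+^{\mathcal P}$ for which there are $(h,1)$-bundles $f^{ab}$ with $\sum z_{ab}|f^{ab}|\le u$.

Given edge prices $\pi\ge0$ with $\pi\cdot u=1$, the *price* of a flow $f$ is $\pi\cdot|f|$. Let $\Lambda=48K^2\sigma$. A pair is *$d$-cheap* if it has a $(2h,2)$-bundle of price at most $d$. It is *$d$-close* if it has a $(\Lambda h,\Lambda)$-bundle of price at most $\Lambda d$.

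**Lemma 5** *Consider disjoint node sets $X$ such that no two nodes in different sets are $d$-close. For each $X$, let $z^X$ be a packing supported on pairs that have an end in $X$ and are not $d$-cheap. Then $\sum_X\|z^X\|_1\le24K/d$.*

The packings need not fit in $N$ together. The proof shows that if they competed heavily for capacity, two of the sets would be close.

**Proof:** For each $X$, independently draw $\lceil\|z^X\|_1\rceil$ bundles in proportion to $z^X$. Their expected load is at most $2u$, so by (T3) we may fix an outcome with load at most $Ku$. Orient each bundle away from an end in $X$, its *start*. Let $Q$ be the total number of bundles, and suppose that $Q>24K/d$.

1. Decompose each bundle into paths. Paths of price at most $d/B$ carry less than $B/2$, since otherwise rescaling them would make the pair $d$-cheap. Paths longer than $4h/B$ carry at most $B/4$. Hence at least $B/4$ travels on *good* paths, which have price above $d/B$ and length at most $4h/B$.

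2. Call a path *admissible* if it joins starts in different sets, has length at most $8h/B$, and has price at most $d/B$. Let $\nu$ be the maximum total flow on admissible paths within the capacities $u$. By duality, $\nu=y\cdot u$ for some $y\ge0$ that gives every admissible path weight at least 1.

   View edge $e$ as a segment of size $t_e=y_e+B\pi_e/d$. Every good path has size above 1; keep its initial portion of size $1/3$. Portions starting in different sets cannot meet. If they did, they would contain an admissible path of size at most $2/3$, and so of $y$-weight below 1. Each point of edge $e$ is therefore covered by flow at most $Ku_e$, and
   $$QB/12\le K\,t\cdot u=K(\nu+B/d).$$
   Thus $\nu\ge2Q\theta$, where $\theta=B/(48K)$.

3. Take flow of total value $2Q\theta$ on admissible paths, with total load $\omega\le u$. Call an edge of the tree of $\omega$ *light* if its capacity is below $\theta$. Greedily select light edges as long as they refine the partition of the starts. At most $Q-1$ are selected, and they separate every two starts that any light edge separates. Less than $Q\theta$ of the flow crosses them. We can therefore retain flow of value $Q\theta$ between pairs whose tree paths have no light edge.

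4. Independently draw $Q$ pairs in proportion to the retained flow, and give each a demand $\theta$. On each tree edge, both the expected total load and the load of a single draw are at most the capacity. By (T3) and (T1), some outcome can be routed with total load at most $K\sigma\omega$.

   Put $\psi=\ell/h+\pi/d$. Admissible paths have $\psi$-weight at most $9/B$, so $\psi\cdot\omega\le18Q\theta/B$. The flow of one of the $Q$ pairs thus has $\psi$-weight at most $18K\sigma\theta/B$. Multiplying it by $B/\theta=48K$ gives a bundle with load at most $\Lambda u$ and $\psi$-weight at most $\Lambda$. Its ends are $d$-close and lie in different sets, a contradiction.

Hence $\sum_X\|z^X\|_1\le Q\le24K/d$. ■

**Lemma 6** *For some $\rho_0=(\log M)^{O(1)}$, we can compute in polynomial time capacities $W_{pq}\ge0$ on the complete graph on $V$, and in that graph a unit flow $\varphi^{ab}$ from $a$ to $b$ for each $ab\in\mathcal P$, such that:*

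*(i) $\|\varphi^{ab}\|_1\le\rho_0$, and $\sum z_{ab}|\varphi^{ab}|\le W$ for every packing $z$.*

*(ii) Each pair with $W_{pq}>0$ has a $(\rho_0h,\rho_0)$-bundle $f^{pq}$ in $N$.*

*(iii) $\sum W_{pq}|f^{pq}|\le\rho_0u$.*

**Proof:** Use the products $W_{pq}f^{pq}$ as variables. Conditions (ii) and (iii) are then linear, up to absolute values. Similarly, the packings form the projection of a polyhedron of polynomial size. We can therefore dualize the maximum over $z$ in (i), as in [2]. This gives an LP of polynomial size, and only its feasibility remains to be proved.

By the separation theorem, it suffices to consider any $\pi\ge0$ with $\pi\cdot u=1$, and to satisfy (i) and (ii) with $\sum W_{pq}\,\pi\cdot|f^{pq}|\le\rho_0$.

Let $J=\lceil2\log_2M\rceil$. For $0\le j\le J$, let $H_j$ be the graph of $2^{-j}$-close pairs, so that $H_0\supseteq\dots\supseteq H_J$. Apply (T2) to each $H_j$ with $\delta=1/(4J+4)$, and let $\Delta=(\log M)^{O(1)}$ be the resulting distance bound. A node *survives* if it is covered in every $H_j$. Any two given nodes both survive with probability at least $1/2$.

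A *cell of depth $j\le J$* is a maximal set of survivors that share a cluster in each of $H_0,\dots,H_j$. The cells of depth $J+1$ are the single survivors. Cells form a forest under inclusion. Different cells of depth $j\le J$ are non-adjacent in $H_j$.

Choose a representative node in each cell. Join the representative of each cell $X$ of depth $j\ge1$ to that of its parent, if they differ. Both lie in one cluster of $H_{j-1}$. By concatenation, they have a $(\Delta\Lambda h,\Delta\Lambda)$-bundle of price at most $\Delta\Lambda2^{1-j}$. Give this edge the capacity $\operatorname{cap}(X)$, defined as the largest weight that a packing can place on surviving pairs with exactly one end in $X$.

Every pair in $\mathcal P$ is 1-cheap. If both its ends survive, they therefore lie in one cell of depth 0. Route the pair through the forest, using at most $2J+2$ edges. For every packing, these routes respect the capacities.

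For $1\le j\le J$, a pair counted in $\operatorname{cap}(X)$ at depth $j$ is not $2^{-j}$-cheap, since its ends would otherwise share a cell. Lemma 5 shows that the capacities at depth $j$ sum to at most $24K2^j$. At depth $J+1$ they sum to at most $n\sum_eu_e\le M^2\le2^J$. The total of capacity times price is thus $O(JK\Delta\Lambda)$.

Finally, let $\varphi^{ab}$ be the expected route, conditional on both ends surviving. Let $W_{pq}$ be twice the expected capacity placed on $pq$, and let $f^{pq}$ be the capacity-weighted mean of the bundles placed there. These satisfy the requirements with $\rho_0=O(JK\Delta\Lambda)$. ■

**Proof of Proposition 2**

Apply Lemma 6 to the capacities $\sigma u$, once for each power of two $h$ in $[1,2\sigma M]$. Let $N'$ be the union of the resulting graphs, keeping only edges of positive capacity, with $\ell'_e=\lceil\ell\cdot|f^e|\rceil$. Round each capacity up to a multiple of the reciprocal of the number of edges. This adds at most $\rho_0\sigma u$ to the total load, and it bounds the encoding lengths. Part (a) follows.

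For (b), place $|(\partial r)_v|/B$ tokens at each node $v$, with the sign of $(\partial r)_v$. Match opposite tokens greedily from the leaves in the tree of $|r|$. A tree edge cutting off a set $S$ is crossed by exactly $|(\partial r)(S)|/B$ pairs, and $|(\partial r)(S)|$ is at most its capacity.

By (T1), the matched pairs have bundles of total load at most $\sigma|r|$, and hence of total length at most $\sigma\,\ell\cdot|r|$. Group these bundles by the power of two $h$ for which their length lies in $(h/2,h]$. Each group defines a packing for the capacities $\sigma u$. Let $r'$ be the sum of the corresponding flows $\varphi^{ab}$. Then $B\,\partial r'=\partial r$ and $|r'|\le u'$. Each bundle in group $h$ contributes length at most $2\rho_0^2h$, so $\ell'\cdot|r'|\le4\rho_0^2\sigma\,\ell\cdot|r|$. ■

## 5 Solving Network Flow Problems

**Proof of Theorem 1**

A flow computation handles the case $\mathrm{OPT}=0$. Otherwise OPT is the value of an LP obtained by fixing a segment on each edge, so $|\log\mathrm{OPT}|$ is polynomially bounded. We try powers of two $C$ in increasing order, starting below OPT, and stop at the first success. The following procedure succeeds whenever $C\ge\mathrm{OPT}$.

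Form the fixed charge instance of Section 2.2. Let $k=O(m\log m)$ be its number of nodes plus edges, and set
$$M=16k,\qquad\eta=\frac{\varepsilon}{12(\lceil\log_2M\rceil+3)}.$$
If $C\ge\mathrm{OPT}$, (F1) gives a feasible flow $x^*$ with $c[x^*]\le6C$. We maintain a flow $f$ with $|f|\le2u$, initially zero, and a set of bought edges containing its support. Write $b'=b-\partial f$ and $R=\|b'\|_1$.

*One phase.* Add a root node. For each $v$ with $b'_v\ne0$, add a root edge with capacity $U_v=|b'_v|$, directed into $v$ if $b'_v>0$ and out of $v$ otherwise. Give each other edge the capacity $U_e=\min\{3u_e,R\}$. Discard, for this phase, all edges with $U<R/M$. Give root edges and bought edges the charge 1, and all other edges the charge $1+kc_e/(6C)$. In flow units of $R/M$, this instance satisfies the assumptions of Section 2.4.

Minimize its function $\Phi$ over circulations $x$, subject to
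$$|f_e+x_e|\le\max\{u_e,|f_e|\},\qquad0\le x_v\le U_v,\qquad\sum_vx_v\ge7R/8.\tag{6}$$

Suppose $C\ge\mathrm{OPT}$. Decompose $x^*-f$, following its directions, into cycles and into paths of total value $R/2$. Extend the paths through the root. Drop the cycles, and drop the paths that meet a discarded edge; the latter carry at most $kR/M=R/16$. What remains satisfies (6) and $|x|\le U$, and has modified charge at most $2k$. By Theorem 3(a), the minimum is at most $2k\gamma$. If it is larger, or if the LP is infeasible, we may therefore reject $C$.

Otherwise, round the optimal circulation by Theorem 3(b). To control encoding lengths, round the result again to a circulation whose entries are adjacent multiples of the largest power of two not exceeding $\eta R/M$. Flow integrality permits this, and zero entries stay zero. The total error is at most $2\eta U$.

Add the resulting flow to $f$ on the non-root edges, and buy those that it uses. The original charges of the newly bought edges total at most $12\gamma^2\eta^{-2}C$. The new residual is at most $R/8+2\eta R\le R/2$.

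*Accumulated error.* An edge takes part only in phases with $R\le3Mu_e$. As $R$ at least halves each time, its capacities $U_e$ over these phases sum to at most $3u_e(\log_2M+3)$. By (6) and the choice of $\eta$, we always have $|f|\le(1+\varepsilon/2)u$.

*Exact supplies.* Stop when $R\le\varepsilon/8$, after $O(\log(2D/\varepsilon))$ phases. If $b(S)>0$ for a node set $S$, then $b(S)\ge1$, so $f$ sends at least $b(S)-R\ge(1-R)b(S)$ out of $S$. By the max-flow min-cut theorem, there is a flow $x$ with $\partial x=b$ and
$$|x|\le|f|/(1-R)\le(1+\varepsilon)u.$$
Merge the parallel edges and apply (F2). Since the first successful $C$ is at most $2\,\mathrm{OPT}$, we obtain (2). ■

When doubling a load raises its cost by a bounded factor, no slack is needed.

**Corollary 7** *Suppose $g_e(2t)\le\kappa g_e(t)<\infty$ for all $e$ and all $0\le t\le D/2$. Then (1) has a randomized approximation algorithm, with polynomial expected running time, of ratio $\kappa\log(2D)\,e^{O(\sqrt{\log m\log\log m})}$.*

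**Proof:** Take $\varepsilon=1$ and cancel cycles, so that $|x_e|\le D$. ■

The next result uses the cut-matching game [16] with the entropy potential of [15].

**Corollary 8** *Consider splittable origin-destination commodities with positive integer demands of total $D$, where $g_e$ applies to the total load $X_e$. If this problem is feasible, we can route all demands in polynomial expected time so that*
$$\sum_eg_e(X_e/\beta)\le\log^2(2D)\,e^{O(\sqrt{\log m\log\log m})}\,\mathrm{OPT},\qquad\beta=O(\log^3m\,\log2D).$$

**Proof:** Merge commodities with the same ends, and work in the fixed charge instance, trying budgets $C$ as before. Properties (F1) and (F2) apply to total loads. Let $Q$ be the total demand not yet served. Each remaining commodity has two *terminals*, whose mass $\mu_a$ is its demand.

Maintain for each terminal $a$ a probability distribution $p_a$ on terminals, initially concentrated at $a$. After $t$ rounds, the amounts $\mu_ap_a(a')$ will be simultaneously routable between all $a$ and $a'$ in bought edges, with load at most $2tu$.

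Call a commodity *near* if the distributions of its terminals are within $\ell_1$-distance 1. They then overlap in mass at least $1/2$, so all near commodities can be routed with load at most $4tu$. If they account for at least $Q/2$, serve them and restart with the others. There are $O(\log2D)$ restarts.

Otherwise, let $\Delta=O(\log m)$ be the bound in (T2) for $\delta=1/4$. Apply (T2) to the graph joining terminals whose distributions are within distance $1/\Delta$. Each cluster has $\ell_1$-diameter at most 1. Color the clusters red or blue at random. A commodity that is not near gets one end of each color with probability at least $1/4$. After $O(1)$ expected trials, such commodities have total demand at least $Q/16$.

Make their red terminals supplies and their blue terminals demands. An optimal multicommodity flow shows that this single-commodity instance is feasible with charge at most $6C$ when $C\ge\mathrm{OPT}$. Solve it by the preceding procedure with $\varepsilon=1$. A path decomposition gives a fractional matching $w$ between red and blue terminals, routed with load at most $2u$. Update
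$$p_a\leftarrow p_a+\sum_{a'}\frac{w_{aa'}}{2\mu_a}(p_{a'}-p_a),$$
which preserves the routing invariant.

The mass-weighted sum of the entropies of the $p_a$ is $O(Q\log m)$. By concavity and Pinsker's inequality, the round increases it by at least
$$\sum_{\{a,a'\}}w_{aa'}\|p_a-p_{a'}\|_1^2/4\ge Q/(64\Delta^2).$$
There are thus $O(\log^3m)$ rounds between restarts. Summing loads and charges, and applying (F2), proves the result. ■

To show that the order of the guarantee cannot be much improved, we adapt the label cover gadget of [6] and the recursive amplification of [7].

**Proposition 9** *Let $\delta>0$. Unless NP has randomized quasi-polynomial algorithms, no randomized quasi-polynomial algorithm achieves (2) with $\varepsilon=1$ and the factor $2^{(\log m)^{1/2-\delta}}$, even when $D=1$.*

**Proof:** A label cover instance has a biregular bipartite graph $(X,X',\mathcal E)$. Each constraint $vv'\in\mathcal E$ maps each label of $v$ to a required label of $v'$. By [3][22], a formula of size $N$ can be transformed in time $N^{O(k)}$ into such an instance with the following gap. All constraints can be satisfied if the formula is satisfiable, and otherwise at most a fraction $2^{-7k-12}$ can.

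We define two-terminal networks in which every edge has a fixed charge equal to its capacity. Let $G_0$ be one edge of capacity 1. The network $G_j$, with terminals $s$ and $t$, contains:

- an edge $ss'$ of capacity 1;
- edges from $s'$ to each $v\in X$, and from $v$ to each of its label nodes, all of capacity $1/|X|$;
- the corresponding edges for $t$ and $X'$, of capacity $1/|X'|$;
- for each constraint and each pair of labels satisfying it, a copy of $G_{j-1}$ scaled by $1/|\mathcal E|$, joining the two label nodes.

A satisfying labeling gives a unit flow of cost $5j+1$. In the unsatisfiable case, we claim that for $j\le k$, every feasible flow of value $F$ costs at least $rF$, where $r=2^j$.

This holds for $j=0$. Suppose it first fails at $j$, for a flow that we may take to be acyclic. The edge $ss'$ shows that the cost is less than $r$ and that $F>1/r$. Every flow path crosses an odd number of copies, and each copy costs at least $r/2$ per unit of flow. Paths crossing exactly one copy must therefore carry more than $F/2>1/(2r)$.

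On each side, less than a fraction $1/(8r)$ of the nodes use more than $8r^2$ label edges. Discard the paths through these nodes. More than $1/(4r)$ of the single-crossing flow remains, and each constraint carries at most $8r^2/|\mathcal E|$ of it. So more than a fraction $1/(32r^3)$ of the constraints are satisfied by some pair of used labels at undiscarded nodes. Choosing used labels at random satisfies an expected fraction of at least $2^{-11}r^{-7}$, a contradiction.

Thus $G_k$ either has a unit flow of cost $5k+1$, or has no flow of value $1/2$ costing less than $2^{k-1}$. It has $m=N^{O(k^2)}$ edges. Taking $k$ to be a sufficiently large constant power of $\log N$ completes the proof. ■

## 6 Conclusion

Taking convex envelopes edge by edge can lose a factor linear in the size of the network. On undirected networks with nondecreasing costs, constant slack and polynomially bounded supplies, the multiscale model reduces the loss to $\exp((\log m)^{1/2+o(1)})$ in polynomial expected time. Under a standard complexity assumption, the exponent $1/2$ is optimal.

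The algorithm solves large LPs, and we make no claim about its practical speed. We also leave open whether the dependence on $D$ can be removed, and whether slack $1+\varepsilon$ is attainable in polynomial time with many commodities.

## References

[1] Andrews, M., S. Antonakopoulos, L. Zhang (2016), Minimum-Cost Network Design with (Dis)economies of Scale, *SIAM Journal on Computing* 45.

[2] Applegate, D., E. Cohen (2003), Making Intra-Domain Routing Robust to Changing and Uncertain Traffic Demands, *SIGCOMM*.

[3] Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy (1998), Proof Verification and the Hardness of Approximation Problems, *Journal of the ACM* 45.

[4] Balakrishnan, A., S. Graves (1989), A Composite Algorithm for a Concave-Cost Network Flow Problem, *Networks* 19.

[5] Carr, R., L. Fleischer, V. Leung, C. Phillips (2000), Strengthening Integrality Gaps for Capacitated Network Design and Covering Problems, *SODA*.

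[6] Chakrabarty, D., C. Chekuri, S. Khanna, N. Korula (2011), Approximability of Capacitated Network Design, *IPCO*.

[7] Chakrabarty, D., R. Krishnaswamy, S. Li, S. Narayanan (2013), Capacitated Network Design on Undirected Graphs, *APPROX*.

[8] Chekuri, C., M. Hajiaghayi, G. Kortsarz, M. Salavatipour (2010), Approximation Algorithms for Nonuniform Buy-at-Bulk Network Design, *SIAM Journal on Computing* 39.

[9] Croxton, K.L., B. Gendron, T.L. Magnanti (2000), A Comparison of Mixed-Integer Programming Models for Non-Convex Piecewise Linear Cost Minimization Problems, Publication CRT-2000-31, Université de Montréal.

[10] Emek, Y., S. Kutten, R. Lavi, Y. Shi (2018), Approximating Generalized Network Design under (Dis)economies of Scale with Applications to Energy Efficiency, arXiv:1803.05361.

[11] Ghaffari, M., B. Haeupler, G. Zuzic (2021), Hop-Constrained Oblivious Routing, *STOC*.

[12] Gholami, I., M. Hajiaghayi (2026), Nonuniform Buy-at-Bulk Network Design: Tight Approximation and LP Integrality Gap, arXiv:2611.06894.

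[13] Haeupler, B., D.E. Hershkowitz, J. Li, A. Roeyskoe, T. Saranurak (2024), Low-Step Multi-Commodity Flow Emulators, *STOC*.

[14] Harrelson, C., K. Hildrum, S. Rao (2003), A Polynomial-Time Tree Decomposition to Minimize Congestion, *SPAA*.

[15] Khandekar, R., S. Khot, L. Orecchia, N. Vishnoi (2007), On a Cut-Matching Game for the Sparsest Cut Problem, technical report, University of California, Berkeley.

[16] Khandekar, R., S. Rao, U. Vazirani (2009), Graph Partitioning Using Single Commodity Flows, *Journal of the ACM* 56.

[17] Krishnaswamy, R., V. Nagarajan, K. Pruhs, C. Stein (2014), Cluster Before You Hallucinate: Approximating Node-Capacitated Network Design and Energy Efficient Routing, arXiv:1403.6207.

[18] Linial, N., M. Saks (1993), Low Diameter Graph Decompositions, *Combinatorica* 13.

[19] Magnanti, T.L., P. Mirchandani, R. Vachani (1995), Modeling and Solving the Two-Facility Capacitated Network Loading Problem, *Operations Research* 43.

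[20] Räcke, H. (2002), Minimizing Congestion in General Networks, *FOCS*.

[21] Räcke, H. (2008), Optimal Hierarchical Decompositions for Congestion Minimization in Networks, *STOC*.

[22] Raz, R. (1998), A Parallel Repetition Theorem, *SIAM Journal on Computing* 27.
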